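\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newproof{pf}{Proof}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\avg}{avg}

\title{Blow-up of stochastic Galerkin approximations for parameterized elliptic PDEs with rough, high-contrast coefficients in three or more space dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
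This work determines when the stochastic Galerkin (SG) projection of a parameterized diffusion equation inherits the pointwise properties of the equation. For a bounded positive source and a uniformly elliptic coefficient that is merely measurable in space, every realization of the solution is nonnegative and H\"older continuous. In $d\ge3$ space dimensions, we prove that the SG mean has these properties for all coefficients of a given parametric form if and only if the SG system decouples. Among polynomial spaces on lower index sets, this singles out the tensor product spaces for affine coefficients, and the constants for quadratic or log-affine coefficients. Raising the degree does not help. For uniformly distributed parameters, arbitrarily small relative fluctuations, and a sufficiently large deterministic contrast, there is a single affine coefficient in two parameters whose SG mean, before spatial discretization, is unbounded above and below in every ball, for every total degree $p\ge1$. Such coefficients are generic in the sense of Baire. For the same coefficients, stochastic collocation with polynomially bounded Lebesgue constants, also before spatial discretization, converges exponentially in the maximum norm. The proof builds a voltage amplifier from noncommuting Galerkin matrices. The contrast it requires is very large, and we do not estimate it.
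\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The two standard polynomial methods for partial differential equations (PDEs) with random coefficients are the {\em intrusive} stochastic Galerkin (SG) method \cite{BTZ} and the {\em non-intrusive} stochastic collocation (SC) method \cite{BNT}. For uniformly elliptic problems with analytic parameter dependence, both converge exponentially in the polynomial degree. Comparisons have therefore concentrated on cost \cite{BNTT,DWZ,EMPT}. In particular, Dexter, Webster and Zhang \cite{DWZ} derive explicit cost bounds for total degree SG approximations, and conclude that SG is the more efficient method when the coefficient is affine in the parameters.

The bounds in \cite{DWZ} are in the energy norm, as are later results on preconditioning and adaptivity, e.g., \cite{BEV,KP}. The experiments in \cite{DWZ}, which are two-dimensional, instead report the maximum over the physical domain of the error in the mean. This is a natural quantity when a peak temperature or pressure is required. In this paper we ask whether SG controls it. For coefficients that are only measurable in space, and $d\ge3$ space dimensions, we show that it does not, even in the affine case.

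The difference between the two methods lies in the coupling. Collocation solves scalar equations, which obey the maximum principle and the theorem of De Giorgi and Nash. The Galerkin projection produces an elliptic system. For an affine coefficient and a tensor product space, this system can be diagonalized \cite{BTZ}. Ernst and Ullmann \cite{EU} showed that this is impossible for total degree spaces.

General elliptic systems can have unbounded solutions when $d\ge3$. This was found by De Giorgi \cite{DG}; see \cite{Frehse,MNP} for equations with complex coefficients and \cite{JMS} for nowhere continuous solutions. These examples do not settle our question, because they use coefficient tensors that mix the spatial directions. An SG system has the isotropic form $-\nabla\cdot(T(x)\nabla U)=F$, where $T(x)$ is symmetric and belongs to a prescribed small family of matrices. When the fluctuations are weak, $T(x)$ is moreover close to a multiple of the identity. We know of no earlier example of an unbounded SG approximation to a uniformly elliptic diffusion problem with a bounded source.

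We prove the following for measurable coefficients, a bounded positive source, and $d\ge3$. No spatial discretization is involved.
\begin{enumerate}
\item For any finite-dimensional Galerkin space containing the constants, the SG mean is bounded for all coefficients of a given parametric form if and only if the Galerkin matrices commute on the subspace that the source excites. The same condition characterizes positivity (Corollary \ref{cor:dichotomy}). For affine coefficients and lower index sets, it holds only for tensor product spaces.
\item Let the parameters be uniformly distributed and let $0<\tau<1$. If the deterministic contrast is allowed to be large enough, depending on $\tau$ and $d$, then a generic affine coefficient in two or more parameters, with relative fluctuations at most $\tau$, has the following property. For {\em every} total degree $p\ge1$, the SG mean is unbounded above and below in {\em every} ball. For quadratic and log-affine coefficients one parameter suffices, and every nontrivial lower index set fails (Theorem \ref{thm:all_orders}).
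\end{enumerate}
In contrast, SC with polynomially bounded Lebesgue constants converges exponentially in the maximum norm for all the coefficients in the second statement.

The main difficulty is to produce unlimited growth from weak coupling at a fixed contrast. We view the coefficient as an electrical network with matrix-valued conductances. A chain of voltage dividers multiplies a signal by a product of positive definite matrices. If these do not commute, the product can reverse the signal, and subtracting the reversed signal from the input gives a gain larger than one. In $d\ge3$, shrinking a circuit lowers its conductance. Hence infinitely many amplifiers can be nested, each drawing little current from the previous one, without raising the contrast.

Several ingredients have classical antecedents. Passive resistor--capacitor networks with gain larger than one appear in \cite{Epstein}, and products of positive definite matrices are studied in \cite{Ballantine}. High-contrast scalar media are used to imitate networks in \cite{CES}. Our modification of gradients by thin layers is the lamination formula \cite{Milton}, and laminates are combined with Baire's theorem to construct irregular solutions of scalar equations in \cite{AFS}.

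The paper is organized as follows. In \S\ref{sec:prob} we state the model problem and three classes of coefficients. In \S\ref{sec:SG} we derive the SG system and determine when it decouples. In \S\ref{sec:blowup} we prove the blow-up results. In \S\ref{sec:SC} we compare with collocation and show that the restrictions on dimension and contrast are needed. Computations with Legendre polynomials are deferred to the Appendix.

\section{Problem setting}
\label{sec:prob}

Let $D\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain, and let $\Gamma=[-1,1]^N$ carry a product probability density $\varrho=\prod_i\varrho_i$. For $y\in\Gamma$, let $u(\cdot,y)\in H^1_0(D)$ be the weak solution of
\begin{equation}
\label{eq:model}
-\nabla\cdot(a(x,y)\nabla u(x,y))=f(x)\quad\text{in }D.
\end{equation}
The parametric form of the coefficient is described by a set $\Phi$ of functions on $\Gamma$. We assume throughout:
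\begin{itemize}
\item[(A1)] {\em $f\in L^\infty(D)$ is nonnegative and does not vanish almost everywhere on any ball, e.g., $f=1$.}
\item[(A2)] {\em $\Phi\subset C(\Gamma)$ is compact and contains the constant $1$, and for some $\theta>1$ we have $\theta^{-1}\le\phi\le\theta$ for all $\phi\in\Phi$.}
\end{itemize}
For $K\ge1$, the admissible coefficients are
\[
\cA_K=\bigl\{a\in L^1(D;C(\Gamma)):\ a(x,\cdot)\in\{k\phi:\ K^{-1}\le k\le K,\ \phi\in\Phi\}\text{ for a.e. }x\bigr\}.
\]
Thus $K$ limits the deterministic contrast, and $(K\theta)^{-1}\le a\le K\theta$. The set $\cA_K$ is closed in $L^1(D;C(\Gamma))$, so it is a complete metric space. A property holds for {\em generic} $a\in\cA_K$ if it holds on a countable intersection of dense open sets. Such an intersection is dense, by Baire's theorem.

We consider one example of each type distinguished in \cite{DWZ}. Here $0<\tau<1$.

\begin{exmp}[\rm The affine case]
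\label{ex:affine}
$\Phi=\{1+b\cdot y:\ \sum_i|b_i|\le\tau\}$. The coefficients are $a=a_0(x)+\sum_i y_ia_i(x)$ with $K^{-1}\le a_0\le K$ and $\sum_i|a_i|\le\tau a_0$.
\end{exmp}

\begin{exmp}[\rm The quadratic case]
\label{ex:quadratic}
$\Phi=\{1+g:\ g\text{ a polynomial of degree at most }2,\ \|g\|_{C(\Gamma)}\le\tau\}$.
\end{exmp}

\begin{exmp}[\rm The log-affine case]
\label{ex:exp}
$\Phi=\{\exp(b\cdot y):\ \sum_i|b_i|\le\tau\}$.
\end{exmp}

The scalar theory is summarized in the next theorem; see \cite[Theorems 8.1, 8.16 and 8.29]{GT}.

\begin{thm}[\rm Maximum principle and De Giorgi--Nash theorem]
\label{thm:DGN}
Let $b:D\to[(K\theta)^{-1},K\theta]$ be measurable. The solution $w\in H_0^1(D)$ of $-\nabla\cdot(b\nabla w)=f$ is nonnegative and satisfies $\|w\|_{C^\alpha(\overline D)}\le C\|f\|_\infty$, where $\alpha>0$ and $C$ depend only on $D$ and $K\theta$.
\end{thm}

In particular, all realizations $u(\cdot,y)$, and the mean $\mathbb{E}[u]$, are nonnegative and uniformly H\"older continuous.

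\section{Stochastic Galerkin approximation}
\label{sec:SG}

In \S\ref{subsec:system} we write the Galerkin projection in the parameters as an elliptic system on $D$. In \S\ref{subsec:commute} we treat the case in which it decouples. Finite elements are considered in Corollary \ref{cor:consequences}.

\subsection{The coupled system}
\label{subsec:system}

Let $\cP\subset L^2_\varrho(\Gamma)$ be a finite-dimensional subspace containing the constant function $\one$. We denote the inner product by $\langle\cdot,\cdot\rangle$, the norm by $|\cdot|$, and the orthogonal projection onto $\cP$ by $P$. The {\em Galerkin matrix} of $\phi\in C(\Gamma)$ is the symmetric operator $T_\phi v=P(\phi v)$ on $\cP$. For $\phi\in\Phi$ we have $\theta^{-1}I\le T_\phi\le\theta I$.

The SG approximation $u_\cP$ is the function $U\in H^1_0(D;\cP)$, $U(x)=u_\cP(x,\cdot)$, that solves
\begin{equation}
\label{eq:system}
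-\nabla\cdot(T(x)\nabla U)=f\,\one,\qquad T(x)=T_{a(x,\cdot)}.
\end{equation}
Here $T$ acts on each partial derivative separately. The energy seminorm is
\[
|U|_{T,\Omega}^2=\int_\Omega T\nabla U:\nabla U,\qquad T\nabla U:\nabla V=\sum_{j=1}^d\langle T\partial_jU,\partial_jV\rangle,
\]
and the SG mean is $m=\mathbb{E}[u_\cP]=\langle U,\one\rangle$.

We call the matrices $kT_\phi$, with $K^{-1}\le k\le K$ and $\phi\in\Phi$, {\em materials}. Let $\mathfrak{A}$ be the algebra that they generate, and let $E=\mathfrak{A}\one$. Both $E$ and $E^\perp$ are invariant under all materials, so $U$ takes its values in $E$. From now on we restrict all materials to $E$.

A finite nonempty set $\Lambda\subset\mathbb{N}_0^N$ is {\em lower} if $\nu\in\Lambda$ and $\mu\le\nu$ imply $\mu\in\Lambda$. We then put $\cP_\Lambda=\mathrm{span}\{y^\nu:\nu\in\Lambda\}$. Examples are the tensor product sets $\prod_i\{0,\dots,p_i\}$ and the total degree sets $\Lambda_p=\{\nu:\sum_i\nu_i\le p\}$. The products $\Psi_\nu$, $\nu\in\Lambda$, of the univariate orthonormal polynomials form an orthonormal basis of $\cP_\Lambda$. We write $G_i=T_{y_i}$, and we let $\alpha_{i,k}>0$ be the coefficient that links the degrees $k-1$ and $k$ in the three-term recurrence for $\varrho_i$.

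\subsection{Decoupling}
\label{subsec:commute}

The following is the diagonalization argument of \cite{BTZ}.

\begin{prop}
\label{prop:commute}
If the matrices $T_\phi$, $\phi\in\Phi$, commute on $E$, then for every $a\in\cA_K$ the function $U$ is H\"older continuous, $m\ge0$, and $\|m\|_{C^\alpha(\overline D)}\le C\|f\|_\infty$, with the constants of Theorem \ref{thm:DGN}.
\end{prop}

\begin{pf}
Let $(b_j)$ be a common orthonormal eigenbasis of $E$, and let $u_j$ solve the scalar problem with coefficient $\langle T(x)b_j,b_j\rangle$. Then $U=\sum_j\langle\one,b_j\rangle u_jb_j$, and $m=\sum_j\langle\one,b_j\rangle^2u_j$ is a convex combination of the $u_j$. Now apply Theorem \ref{thm:DGN}. \qed
\end{pf}

For total degree sets, the failure of decoupling in the next lemma is due to \cite{EU}.

\begin{lem}
\label{lem:when}
Let $\cP=\cP_\Lambda$ with $\Lambda$ lower. In all three examples, $E=\cP_\Lambda$. In Example \ref{ex:affine} the matrices $T_\phi$ commute if and only if $\Lambda$ is a tensor product set. In Examples \ref{ex:quadratic} and \ref{ex:exp} they commute if and only if $\Lambda=\{0\}$.
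\end{lem}

\begin{pf}
The span of the $T_\phi$ contains every $G_i$. In the two non-affine examples it also contains every $T_{y_i^2}$; for Example \ref{ex:exp}, differentiate with respect to $b$. Since $G_1^{\nu_1}\cdots G_N^{\nu_N}\one=y^\nu$ for $\nu\in\Lambda$, we have $E=\cP_\Lambda$.

On a tensor product set the $G_i$ act on different factors, so they commute. Otherwise, consider the smallest tensor product set containing $\Lambda$, and take a minimal element of it outside $\Lambda$. This element has at least two nonzero entries, so it equals $\nu+\mathbf e_i+\mathbf e_j$ with $i\ne j$ and $\nu+\mathbf e_i,\nu+\mathbf e_j\in\Lambda$. The recurrence gives
\[
\langle[G_i,G_j]\Psi_{\nu+\mathbf e_j},\Psi_{\nu+\mathbf e_i}\rangle=\alpha_{i,\nu_i+1}\alpha_{j,\nu_j+1}\ne0.
\]

Finally, let $\Lambda\ne\{0\}$. For some $i$, the elements of $\cP_\Lambda$ that depend only on $y_i$ are the polynomials of degree at most $p$, with $p\ge1$. This subspace is invariant under $T_\phi$ whenever $\phi=\phi(y_i)$. On it, $T_{y_i^2}-G_i^2$ is $\alpha_{i,p+1}^2$ times the projection onto $\Psi_{p\mathbf e_i}$. Therefore, on this subspace,
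\begin{equation}
\label{eq:rank2}
[G_i,T_{y_i^2}]\ \text{ has rank two and norm }\ \alpha_{i,p}\,\alpha_{i,p+1}^2>0.
\end{equation}
This completes the proof. \qed
\end{pf}

\section{Blow-up of the SG approximation}
\label{sec:blowup}

The goal of this section is a strong converse to Proposition \ref{prop:commute}. Throughout, $d\ge3$. To treat all polynomial degrees with one coefficient, we need a measure of noncommutativity that does not depend on the size of the matrices.

Let $F$ be a real polynomial in two noncommuting variables, and let $0<c<1$. We say that {\em condition $\mathrm{NC}(F,c)$} holds if there are $\phi_1,\phi_2\in\Phi$ and a subspace $E'\subset E$, invariant under $T_{\phi_1}$ and $T_{\phi_2}$, on which the restrictions $T_1,T_2$ of these matrices satisfy
\begin{equation}
\label{eq:NC}
\bigl\|[T_1,T_2]\,F(T_1,T_2)\bigr\|\ge c,\qquad \|F(T_1,T_2)\|_{\HS}\le 1/c.
\end{equation}
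Here $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm. Any noncommuting pair satisfies \eqref{eq:NC} with $F=1$ and some $c$.

\begin{thm}
\label{thm:main}
Let $d\ge3$. There are $K_0,q<\infty$, depending only on $d$, $\theta$, $F$ and $c$, with the following property. If {\rm(A1)}, {\rm(A2)} and $\mathrm{NC}(F,c)$ hold and $K\ge K_0$, then for generic $a\in\cA_K$ the positive and negative parts of the SG mean satisfy
\begin{equation}
\label{eq:blowup}
\int_B(m^+)^q\,dx=\int_B(m^-)^q\,dx=\infty\qquad\text{for every ball }B\subset D.
\end{equation}
\end{thm}

In \S\ref{subsec:networks} we construct a finite network with gain. In \S\ref{subsec:cell} we turn it into a self-similar coefficient. In \S\ref{subsec:layers} we show how to change the gradient of a solution, which is needed to feed the amplifier and to pass its output to the mean. Theorem \ref{thm:main} is proved in \S\ref{subsec:proof} and applied to the examples in \S\ref{subsec:examples}.

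\subsection{Networks with matrix conductances}
\label{subsec:networks}

A {\em pair} consists of two symmetric operators $T_1,T_2$ on a Euclidean space of any finite dimension, with $\theta^{-1}I\le T_i\le\theta I$. We put $T_0=I$. The bounded functions that assign to each pair an operator on the same space form a Banach algebra under the supremum of the operator norm. All limits and closures in this subsection are taken in this algebra.

A {\em network} is a finite connected graph with two distinguished nodes, its poles. Multiple edges are allowed. Each edge $e$ has a conductance $c_eT_{i(e)}$, with $c_e>0$ and $i(e)\in\{0,1,2\}$. We give the poles the vector potentials $v$ and $0$, and at every other node $z$ we impose Kirchhoff's law
\[
\sum_{e=zz'}c_eT_{i(e)}(U_z-U_{z'})=0.
\]
The solution minimizes $\sum_{e=zz'}c_e\langle T_{i(e)}(U_z-U_{z'}),U_z-U_{z'}\rangle$. By comparison with the scalar network, the matrix of this linear system and its inverse are bounded uniformly over all pairs. Thus $U_z=H_zv$, where $H_z$ is a bounded function of the pair. Let $\sR$ be the closure of the set of all such $H_z$, and put $\sD=\sR-\sR$.

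\begin{lem}
\label{lem:amplifier}
We have $\sD=\{2X-I:X\in\sR\}$. Moreover, given $F$ and $c$, there are $H\in\sD$ and $0<\beta\le1$ with the following properties.
\begin{itemize}
\item[(a)] For every pair, $H$ is symmetric and positive semidefinite, lies in the algebra generated by $I,T_1,T_2$, and is compatible with restriction to invariant subspaces.
\item[(b)] For every pair satisfying \eqref{eq:NC} there is $\lambda\ge2$ such that $H$ has no eigenvalue in $(\lambda,\lambda+\beta)$ and at least one in $[\lambda+\beta,\infty)$.
\end{itemize}
\end{lem}

\begin{pf}
We first show that
\begin{equation}
\label{eq:subst}
X,Y,Z\in\sR\quad\Longrightarrow\quad Y+Z(X-Y)\in\sR.
\end{equation}
By continuity we may assume that $X,Y,Z$ come from nodes of three networks. Join the first two networks at their poles. Multiply the conductances of the third by $t>0$, and attach its poles to the nodes that carry $Xv$ and $Yv$. By comparison with the potentials before the attachment, the energy in the first two networks exceeds its minimum by at most $Ct|v|^2$. Their potentials therefore change by $O(\sqrt t)|v|$, uniformly over all pairs. Letting $t\to0$ gives \eqref{eq:subst}.

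The poles give $0,I\in\sR$. A path with two edges gives $(I+tT_i)^{-1}tT_i\in\sR$ for $t>0$, and in particular $rI\in\sR$ for $0\le r\le1$. By \eqref{eq:subst}, $\sR$ is convex, closed under products, and invariant under $Z\mapsto I-Z$. The identities
\[
X-Y=2\cdot\tfrac12\bigl(X+(I-Y)\bigr)-I,\qquad 2X-I=X-(I-X)
\]
give the first assertion. The set $\sD$ is convex and symmetric, and it contains $\sR$. It is also closed under products, since
\[
(Z-Z')(X-Y)=[Y+Z(X-Y)]-[Y+Z'(X-Y)].
\]

Let $\sC$ be the closure of $\{rZ:r\ge0,\ Z\in\sR\}$. This is a convex cone, closed under products. It contains $T_i=\lim_{t\to0}t^{-1}(I+tT_i)^{-1}tT_i$. We have
\begin{equation}
\label{eq:exp}
A\in\sC\quad\Longrightarrow\quad e^{A}\in\sC\ \text{ and }\ e^{-A}\in\sR.
\end{equation}
The first inclusion follows from the power series. For the second, $I-(r/n)Z\in\sR$ when $n\ge r$, and $(I-(r/n)Z)^n\to e^{-rZ}$.

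Apply \eqref{eq:exp} to $A=-\log(I-rT_i)=\sum_{j\ge1}(rT_i)^j/j$, where $0<r<1/\theta$. This gives $I-rT_i\in\sR$, and hence $rT_i\in\sR$. It follows that $\sD$ contains all sufficiently small multiples of any given polynomial in $T_1,T_2$.

Next, let $J=[T_1,T_2]$, which is skew-symmetric. By \eqref{eq:exp}, $e^{tT_i}\in\sC$ for all real $t$. Therefore
\[
e^{tJ}=\lim_{n\to\infty}\bigl(e^{tT_1/n}e^{T_2/n}e^{-tT_1/n}e^{-T_2/n}\bigr)^{n^2}\in\sC.
\]
With $\sigma=c^2/4$ and $|J|=(J^{\mathsf T}J)^{1/2}$, we obtain
\[
A:=\int_\R|t|\,e^{-\sigma|t|}e^{tJ}\,dt=g(|J|)\in\sC,\qquad g(r)=\frac{2(\sigma^2-r^2)}{(\sigma^2+r^2)^2}.
\]
We have $\|J\|\le2\theta^2$, and $g\le-g_0<0$ on $[2\sigma,2\theta^2]$ for some constant $g_0$.

Fix $r>0$ such that $rF$ and $rF^{\mathsf T}$ lie in $\sD$. By \eqref{eq:exp},
\[
H=r^2F^{\mathsf T}e^{-tA}F\in\sD\qquad\text{for every }t>0,
\]
and this formula gives (a). Let $\Pi$ be the spectral projection of $|J|$ for $[2\sigma,\infty)$. Under \eqref{eq:NC},
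\[
c\le\|JF\|\le2\theta^2\|\Pi F\|+2\sigma/c,
\]
so $\|\Pi F\|\ge c/(4\theta^2)$. Since $e^{-tA}\ge e^{tg_0}\Pi$, we can fix $t$, independently of the pair, so that $\|H\|\ge3$. With $t$ fixed, \eqref{eq:NC} also gives $\|H\|_{\HS}\le R$ for a constant $R$ independent of the pair. Thus $H$ has at most $R^2$ eigenvalues in $(2,3)$, and (b) holds with $\beta=1/(R^2+1)$. \qed
\end{pf}

\subsection{A self-similar coefficient}
\label{subsec:cell}

Let $Q=(-\frac12,\frac12)^d$. We first fix some quantities that depend only on $d$. Let $\dot H^1$ be the completion of $C_c^\infty(\R^d)$ in the norm $\|\nabla\cdot\|_{L^2}$. By the Lax--Milgram lemma there is $\zeta_0\in\dot H^1$, determined outside $Q$, such that
\[
\int_{\R^d\setminus Q}\nabla\zeta_0\cdot\nabla\varphi=\int_Q\partial_1\varphi\qquad\text{for all }\varphi\in\dot H^1.
\]
The right side depends only on the trace of $\varphi$. The function $\zeta=x_1+\zeta_0$ is the potential of a uniform flow past the insulating cube $Q$. The choice $\varphi=\zeta_0$ shows that the means of $\zeta$ over the faces $x_1=\pm\frac12$ differ by at least $1$.

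For $0<\ell<\frac18$, put $\Sigma=(-\frac12+\ell,\frac12-\ell)^{d-1}$. The {\em voltage} of a function $U\in H^1(Q)$ is
\[
v(U)=\avg_{\{1/2\}\times\Sigma}U-\avg_{\{-1/2\}\times\Sigma}U.
\]
We fix $\ell$ so small that $\gamma:=v(\zeta)\ge\frac12$. We then choose the values of $\zeta$ inside $Q$ so that $\zeta=0$ on $(1-2\ell)Q$, and set $C_1=\|\nabla\zeta\|_{L^2(Q)}$.

The words even and odd refer to the reflection $x\mapsto-x$. Even functions have zero voltage.

\begin{lem}
\label{lem:cell}
Let $H\in\sD$ and $0<\eta<1$. There is $0<s<\frac12$ such that, for all sufficiently small $\epsilon>0$, the following holds. There are even, piecewise constant functions $k:Q\to[\epsilon^2,\epsilon^{-1}]$ and $i:Q\to\{0,1,2\}$ such that, for every pair, the field $T_*(x)=k(x)T_{i(x)}$ has these properties.
\begin{itemize}
\item[(a)] $T_*(sx)=T_*(x)$ on $Q$, and $T_*\le I$ on $Q\setminus(1-2\ell)Q$.
\item[(b)] Let $T$ be a symmetric field on $Q$ with $(K\theta)^{-1}I\le T\le K\theta I$, equal to $T_*$ outside $s^2Q$. Let $U\in H^1(Q)$ solve $-\nabla\cdot(T\nabla U)=g$, with $g$ bounded. Put $U'(x)=U(sx)$, $T'(x)=T(sx)$, and
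\[
v=v(U),\qquad v'=v(U'),\qquad \cE=|U|_{T,Q},\qquad \cE'=|U'|_{T',Q}.
\]
Then, with $C_2$ depending only on $d,\theta,H,\eta,\epsilon$ and $K$,
\begin{align}
|v'-Hv|&\le\eta(|v|+\cE)+C_2\|g\|_\infty,\label{eq:gain}\\
\cE'&\le2\ell^{-1/2}|v'|+\eta\cE+C_2\|g\|_\infty.\label{eq:energy}
\end{align}
\end{itemize}
\end{lem}

\begin{pf}
{\em The network.} By Lemma \ref{lem:amplifier} there are a network $\mathcal N$ and a node $o$ with $\|2H_o-I-H\|\le\eta/2$. By attaching a new leaf, we may assume that $o$ is not a pole. Call the poles $P_\pm$. Attach to them a second copy $\mathcal N^*$ of $\mathcal N$, with its poles exchanged. The node $o$ and its copy $o^*$ then satisfy
\[
U_o-U_{o^*}=(2H_o-I)(U_{P_+}-U_{P_-}).
\]
Join $P_\pm$ to two new terminal nodes by edges of conductance $\ell^{-1}|\Sigma|I$, and multiply all other conductances by a small factor. As in the proof of \eqref{eq:subst}, this factor can be fixed so that a potential difference $v$ between the terminals gives
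\begin{equation}
\label{eq:ideal}
|U_o-U_{o^*}-Hv|\le\eta|v|
\end{equation}
for every pair. Below, $C$ depends only on this network, $d$ and $\theta$, while $C_s$ may also depend on $s$. The trace and Poincar\'e inequalities for vector-valued functions follow by summing over components, so their constants do not depend on the size of the matrices.

{\em The geometry.} We write $x=(x_1,x')$ and specify five kinds of regions.
\begin{enumerate}
\item The two {\em leads} are $\{\frac12-\ell<\pm x_1<\frac12\}\times\Sigma$, with material $I$. Their outer ends represent the terminals.

\item The other nodes are represented by {\em conductors}, with material $\epsilon^{-1}I$. The conductor of $P_\pm$ is $\{\frac12-2\ell<\pm x_1<\frac12-\ell\}\times\Sigma$.

Assign to the edges $e$ of $\mathcal N$ disjoint closed cubes $\Sigma_e\subset\Sigma\cap\{x_2>0\}$. Assign to the remaining nodes $z$ of $\mathcal N$ intervals $I_z\subset(0,\frac14)$ with disjoint closures. The leftmost is $I_o=(s/2,b)$, where $b>s$ is fixed. Choose connected Lipschitz domains $\omega_z\Subset\Sigma$ that contain $\Sigma_e$ for the edges at $z$, and that have positive distance from all other $\Sigma_e$ and from all $-\Sigma_e$. We also require $0\in\omega_o$. This is possible because $d-1\ge2$. The conductor of $z$ is $\Omega_z=I_z\times\omega_z$.

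\item The edge $e$ is represented by the {\em bar} $J_e\times\Sigma_e$, where $J_e$ is the interval between the $x_1$-intervals of its endpoints. Its material is $c_e|J_e||\Sigma_e|^{-1}T_{i(e)}$. The conductors and bars of $\mathcal N^*$ are the images of those of $\mathcal N$ under $x\mapsto-x$.

\item For small $s$, the cube $sQ$ lies between $\Omega_o$ and $\Omega_{o^*}=-\Omega_o$, and one of its faces lies on each of them. It is surrounded by a {\em coat} $\bigl((-\frac s2,\frac s2)\times(-s,s)^{d-1}\bigr)\setminus sQ$, with material $\epsilon^2I$.

\item The rest of $Q\setminus sQ$ is an {\em insulator}, with material $\epsilon I$.
\end{enumerate}
We extend this field to $Q$ by $T_*(sx)=T_*(x)$. For small $\epsilon$, the bounds on $k$ and property (a) hold.

{\em Proof of \eqref{eq:gain}.} Let $U_z$ be the mean of $U$ over the conductor of $z$. For a terminal, let it be the mean over the outer end of the lead. On a conductor, $\|\nabla U\|_{L^2}\le\sqrt\epsilon\,\cE$. By the trace and Poincar\'e inequalities, the mean of $U$ over an adjacent end of a bar or lead differs from $U_z$ by at most $C_s\sqrt\epsilon\,\cE$. Likewise,
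\begin{equation}
\label{eq:vprime}
|v'-(U_o-U_{o^*})|\le C_s\sqrt\epsilon\,\cE.
\end{equation}

Put $\rho(t)=\max\{0,1-(\frac12-t)/\ell\}$. For each nonterminal node $z$ we choose a scalar Lipschitz test function $\varphi_z$, independent of $\epsilon$. It equals $1$ on the conductor of $z$, vanishes on the other conductors and on $\partial Q$, and is affine in $x_1$ on each bar and lead. On $sQ$ it equals $\rho(x_1/s)$ if $z=o$, $\rho(-x_1/s)$ if $z=o^*$, and zero otherwise. These prescriptions agree where the regions meet, and we take any Lipschitz extension.

We test the equation with $\varphi_z$. The conductors contribute nothing. The insulator and the coat contribute at most $C_s\sqrt\epsilon\,\cE$. Each bar or lead at $z$ contributes the conductance of its edge times the difference of the means of $U$ over its two ends. Within $sQ$, the gradient of $\varphi_z$ is supported where $T\le I$. By the Cauchy--Schwarz inequality, the contribution of $sQ$ is therefore at most $\ell^{-1/2}s^{(d-2)/2}\cE$.

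Hence the values $U_z$ satisfy Kirchhoff's law with residuals at most
\[
\bigl(Cs^{(d-2)/2}+C_s\sqrt\epsilon\bigr)\cE+C_s\|g\|_\infty.
\]
The inverse of the network matrix has norm at most $C$. Since $d\ge3$, we obtain \eqref{eq:gain} from \eqref{eq:ideal} and \eqref{eq:vprime} by choosing first $s$ and then $\epsilon$ small.

{\em Proof of \eqref{eq:energy}.} We work with $U'$, which is defined on $s^{-1}Q$. Let $U'_\pm$ be its means over $\{\pm\frac12\}\times\Sigma$. On $Q$, define
\[
\Theta(x)=U'_-+\rho(x_1)v'+\sum_\pm\rho(\pm x_1)\bigl(U'(\pm1-x_1,x')-U'_\pm\bigr).
\]
The sum uses only values of $U'$ in the two adjacent conductors. Also $T'\le I$ on the support of $\nabla\Theta$. Therefore
\begin{equation}
\label{eq:Theta}
|\Theta|_{T',Q}\le\ell^{-1/2}|v'|+C_s\sqrt\epsilon\,\cE.
\end{equation}

The function $W=U'-\Theta$ vanishes on the faces $x_1=\pm\frac12$. Extend it into the rescaled coat by even reflection across the lateral faces of $Q$, and multiply by a cutoff in $x'$ that equals one on $Q$ and vanishes at distance $\ell$. Extend it by zero elsewhere. This gives an admissible test function.

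The extension uses only the layer $\{x\in Q:x'\notin\Sigma\}$, where $T'=\epsilon I$. In the coat, $T'=\epsilon^2I$. By the Poincar\'e inequality in the variable $x_1$,
\[
|W|_{T',\mathrm{coat}}\le C\sqrt\epsilon\,|W|_{T',Q}.
\]
Testing the equation for $U'$ with $W$ now gives
\[
|W|_{T',Q}\le|\Theta|_{T',Q}+C\sqrt\epsilon\,|U'|_{T',\mathrm{coat}}+C_2\|g\|_\infty.
\]
Here $|U'|_{T',\mathrm{coat}}\le s^{(2-d)/2}\cE$. Since $\cE'\le|W|_{T',Q}+|\Theta|_{T',Q}$, estimate \eqref{eq:energy} follows from \eqref{eq:Theta} for small $\epsilon$. \qed
\end{pf}

\subsection{Changing the gradient by thin layers}
\label{subsec:layers}

We regard a gradient as a linear map $\xi:\R^d\to E$, with columns $(\xi_1,\dots,\xi_d)$. We write $[\![g]\!]_\Omega=(\avg_\Omega|g|^2)^{1/2}$.

\begin{lem}
\label{lem:layer}
Let $U$ solve \eqref{eq:system}. Suppose that $T$ equals a material $S$ on a finite union $\cB\subset D$ of disjoint translates of a cube. Let $n$ be a unit vector along an edge of this cube, and let $1/t\in\mathbb N$. In each cube take the central slab normal to $n$, of relative thickness $t$, and let $\cB'$ be the union of these slabs. Replace $S$ by a material $S'$ on $\cB'$, and let $U'$ be the new solution. For any $\xi$, define $\xi'$ by $S'\xi'n=S\xi n$ and $\xi'=\xi$ on $n^\perp$. Then
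\begin{equation}
\label{eq:layer}
[\![\nabla U'-\xi']\!]_{\cB'}\le C\bigl(t^{1/4}|\xi|+t^{-1/2}[\![\nabla U-\xi]\!]_{\cB}\bigr),
\end{equation}
where $C$ depends only on $d$ and $K\theta$.
\end{lem}

\begin{pf}
There is a scalar $\psi\in H^1_0(\cB)$ with
\begin{equation}
\label{eq:psi}
\|\nabla\psi-1_{\cB'}n\|_{L^2}\le Ct^{3/4}|\cB|^{1/2}.
\end{equation}
Indeed, on the cube $Q$ with $n$ along the first axis, take $\psi=\mu(x_1)\chi(x')$. Here $\mu(\pm\frac12)=0$ and $\mu'=1_{\{|x_1|<t/2\}}-t$, and $\chi$ rises linearly from $0$ to $1$ in a boundary layer of width $\sqrt t$. Since $|\mu|\le t$, this gives \eqref{eq:psi} on $Q$. We then rescale to each cube.

Put $b=(\xi'-\xi)n$ and $V=U'-U-b\psi\in H^1_0(D;E)$. If $T'$ is the new field, the two equations give
\[
|V|^2_{T',D}=\int_{\cB'}(S-S')\nabla U:\nabla V-\int_{\cB}T'\nabla(b\psi):\nabla V.
\]
If we replace $\nabla U$ by $\xi$ and $\nabla\psi$ by $1_{\cB'}n$, the right side becomes $\int_{\cB'}(S\xi-S'\xi'):\nabla V$. The normal component of $S\xi-S'\xi'$ is zero. For a unit vector $n'\perp n$, the identity $\int\partial_n\psi\,\partial_{n'}V=\int\partial_{n'}\psi\,\partial_nV$ shows that
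\[
\Bigl|\int_{\cB'}\partial_{n'}V\Bigr|\le2\|\nabla\psi-1_{\cB'}n\|_{L^2}\|\nabla V\|_{L^2}.
\]
Consequently $\|\nabla V\|_{L^2}\le C|\cB|^{1/2}\bigl(t^{3/4}|\xi|+[\![\nabla U-\xi]\!]_\cB\bigr)$. Together with \eqref{eq:psi} and $|\cB'|=t|\cB|$, this proves \eqref{eq:layer}. \qed
\end{pf}

\begin{rem}[\rm Iteration]
\label{rem:iterate}
Up to a null set, $\cB'$ is again a union of translates of a cube, so the lemma can be iterated. Fix a finite sequence of materials and edge directions, an initial $\xi\neq0$, and a tolerance $\eta'>0$. Choose the thicknesses in reverse order. By \eqref{eq:layer}, the final error is at most $\eta'|\xi|$ whenever $[\![\nabla U-\xi]\!]_\cB/|\xi|$ is small enough. None of these choices depends on the size of the cubes, or on the coefficient outside them.
\end{rem}

\begin{lem}
\label{lem:steer}
Let $U$ solve \eqref{eq:system} with $T=\kappa I$ on a ball $B_0\subset D$, where $1\le\kappa\le K/2$. Let $x\in B_0$, $1\le j\le d$ and $w\in\mathfrak A\,\partial_jU(x)$. By changing the materials inside $B_0$, one can obtain a solution $U^0$, and a point $x_0\in B_0$ near which the material is $\kappa I$, such that a positive multiple of $\nabla U^0(x_0)$ is arbitrarily close to $(w,0,\dots,0)$.
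\end{lem}

\begin{pf}
Since $f$ is bounded, solutions are $C^1$ wherever the material is constant. Let $\mathcal X$ be the closure of the set of positive multiples of all gradients $\nabla U^0(x_0)$ that can be obtained in this way. It contains $\nabla U(x)$.

Let $n,n'$ be orthonormal, and let $S$ be $T_\phi$ with $\phi\in\Phi$, or $rI$ with $1\le r\le2$. On a small cube around $x_0$, apply Lemma \ref{lem:layer} twice. Pass first from $\kappa I$ to $\kappa S$ with normal $n$, and then back to $\kappa I$ with normal $n'$. By Remark \ref{rem:iterate}, $\mathcal X$ is invariant under the map
\begin{equation}
\label{eq:move}
\xi n\mapsto S^{-1}\xi n,\qquad \xi n'\mapsto S\xi n',\qquad \xi\text{ unchanged on }\{n,n'\}^\perp.
\end{equation}
Exchanging $n$ and $n'$ gives the inverse map.

For scalar $S$, these maps generate the right multiplications by $\exp\bigl(t(n'n'^{\mathsf T}-nn^{\mathsf T})\bigr)$, $t\in\R$. The exponents span the traceless symmetric matrices, which generate the Lie algebra of $SL_d(\R)$. Since $\mathcal X$ is a closed cone, it is therefore invariant under right multiplication by every real matrix with nonnegative determinant.

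Put $b=\partial_jU(x)$, and let $Z$ be the set of $z\in E$ such that $(b,z,0,\dots,0)\in\mathcal X$. Then $0\in Z$, and $Z$ is invariant under adding multiples of $b$. It is also invariant under every $T_\phi^{\pm1}$, by \eqref{eq:move} applied to the second and third columns. Let $W$ be a product of Galerkin matrices $T_\phi$. Applying $W^{-1}$, adding $rb$, and applying $W$ shows that $Z$ is invariant under adding $rWb$. Hence $Z\supset\mathfrak Ab$. In particular $(b,w,0,\dots,0)\in\mathcal X$, and one more right multiplication gives $(w,0,\dots,0)\in\mathcal X$. \qed
\end{pf}

\subsection{Proof of the blow-up theorem}
\label{subsec:proof}

\begin{pf}[of Theorem \ref{thm:main}]
Take $H$ and $\beta$ from Lemma \ref{lem:amplifier}, and put
\[
L=\max\{6C_1,\ 4\ell^{-1/2}+1\},\qquad \eta=\frac{\beta}{2(L+3)}.
\]
Take $s$ and $\epsilon\le\frac12$ from Lemma \ref{lem:cell}. Step 3 imposes one more smallness condition on $\epsilon$, which depends only on $d$. Set $\kappa=\epsilon^{-1}$ and $K_0=\epsilon^{-2}$, and choose $q\ge1$ with $2^qs^d>1$. These choices depend only on $d,\theta,F,c$. Other constants below may depend on $\cP$ and $K$.

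We evaluate $H$ and $T_*$ at the pair $T_{\phi_1},T_{\phi_2}$ on $E$. Let $\Pi'$ be the orthogonal projection onto $E'$, and let $\lambda$ be given by Lemma \ref{lem:amplifier}(b) for the restricted pair. Let $\Pi_+\in\mathfrak A$ be the spectral projection of $H$ for $[\lambda+\beta,\infty)$, and put $\Pi_-=I-\Pi_+$. The projection $\Pi'$ commutes with $\Pi_\pm$ and with $T_*$, and $\Pi'\Pi_+\ne0$.

\smallskip
{\em Step 1: Reduction to a local construction.} If $U$ and $\tilde U$ are the solutions for $T$ and $\tilde T$, then $\|\nabla(U-\tilde U)\|_{L^2}\le C\|(T-\tilde T)\nabla U\|_{L^2}$. By dominated convergence, $a\mapsto U$ is continuous from $\cA_K$ to $H^1_0(D;E)$. By Fatou's lemma, the sets
\[
\{a\in\cA_K:\ \|m^+\|_{L^q(B)}\le j\},\qquad\{a\in\cA_K:\ \|m^-\|_{L^q(B)}\le j\}
\]
are closed. It suffices to show that they have empty interior, since $j\in\mathbb N$ and $B$ may be restricted to a countable family of balls.

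A change of $a$ inside a ball $B_0\subset B$ moves it by at most $C|B_0|$ in $\cA_K$. We therefore fix $a$ and an arbitrary ball $B_0\subset D$. We show that changes inside $B_0$ can make both $\|m^\pm\|_{L^q(B_0)}$ arbitrarily large.

\smallskip
{\em Step 2: The input signal.} First set $T=\kappa I$ on $B_0$, so that $-\kappa\Delta U=f\one$ there. Suppose that $b\in E$ is orthogonal to all $\partial_jU(x)$ with $x\in B_0$. Then $\langle U,b\rangle$ is constant on $B_0$, and (A1) gives $b\perp\one$. Thus $\one$ lies in the span of these derivatives.

Since $\mathfrak A\one=E$ and $\Pi'\Pi_+\ne0$, there are $x$, $j$ and $A\in\mathfrak A$ such that
\[
w=\Pi_+A\,\partial_jU(x)\quad\text{satisfies}\quad w':=\Pi'w\ne0.
\]
We apply Lemma \ref{lem:steer} to $w$, with an accuracy to be specified in Step 3. This gives a solution $U^0$ and a point $x_0$, which we take as the origin.

\smallskip
{\em Step 3: Insertion of the amplifier.} For small $\delta>0$, replace the material on $\delta Q$ by $T_*(x/\delta)$. From now on, $U$ denotes the resulting solution. Put
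\[
Q_n=\delta s^nQ,\qquad U_n(x)=\delta^{-1}U(\delta s^nx).
\]
On $Q$, the function $U_n$ solves the system with field $T_*$ and a source of norm at most $\delta s^{2n}\|f\|_\infty$. The same is true of $\Pi'U_n$. Define
\[
\pi_n^\pm=|\Pi_\pm v(\Pi'U_n)|,\qquad \cE'_n=|\Pi'U_n|_{T_*,Q},\qquad \cE_n=|U_n|_{T_*,Q}.
\]
We claim that the accuracy in Step 2, and then $\delta$, can be chosen so that the following holds for $n=0$:
\begin{equation}
\label{eq:cone}
\pi_n^+>0,\qquad\pi_n^-\le\pi_n^+,\qquad \cE'_n\le L\pi_n^+,\qquad C_2\delta\|f\|_\infty\le\eta\pi_n^+.
\end{equation}

To see this, extend $T_*$ by $\kappa I$ outside $Q$. For a constant gradient $\xi$, let $V_\xi\in\dot H^1\otimes E$ solve
\begin{equation}
\label{eq:corrector}
\int_{\R^d}T_*\nabla V_\xi:\nabla\Psi=\int_Q(\kappa I-T_*)\xi:\nabla\Psi\qquad\text{for all }\Psi\in\dot H^1\otimes E,
\end{equation}
and put $Y_\xi(x)=\xi x+V_\xi(x)$. This function depends linearly on $\xi$, and $\Pi'Y_\xi=Y_{\Pi'\xi}$.

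Let $\xi=\nabla U^0(0)$. The function $V^\delta(x)=\delta^{-1}(U-U^0)(\delta x)$ solves the analogue of \eqref{eq:corrector} in $H^1_0(D/\delta;E)$, with $\nabla U^0(\delta x)$ in place of $\xi$. Its field equals $T_*$ on any given compact set once $\delta$ is small. Choose a smooth, compactly supported $V'$ close to $V_\xi$, and test both equations with $V^\delta-V'$. Since $\nabla U^0(\delta x)\to\xi$ uniformly on $Q$, we find that $\nabla V^\delta\to\nabla V_\xi$ in $L^2$. Hence
\begin{equation}
\label{eq:limit}
\nabla U_0\to\nabla Y_\xi\quad\text{in }L^2(Q)\qquad\text{as }\delta\to0.
\end{equation}

Now consider $Y=Y_{(w',0,\dots,0)}$. The function $Y-w'\zeta$ lies in $\dot H^1\otimes E$. By the definition of $\zeta$,
\[
\int_{\R^d}T_*\nabla(Y-w'\zeta):\nabla\Psi=-\int_QT_*\nabla(w'\zeta):\nabla\Psi.
\]
Within $Q$ we have $T_*\le I$ wherever $\nabla\zeta\ne0$. Hence $|Y-w'\zeta|_{T_*,\R^d}\le C_1|w'|$. Using the trace inequality on $2Q\setminus Q$, where the material is $\epsilon^{-1}I$, we get
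\[
|Y|_{T_*,Q}\le2C_1|w'|,\qquad|v(Y)-\gamma w'|\le C(d)\sqrt\epsilon\,|w'|\le\tfrac18|w'|.
\]
The last inequality is the additional condition on $\epsilon$. Since $\Pi_+w'=w'$ and $\gamma\ge\frac12$, it follows that
\[
|\Pi_+v(Y)|\ge\tfrac38|w'|>|\Pi_-v(Y)|,\qquad|Y|_{T_*,Q}<L|\Pi_+v(Y)|.
\]
These strict comparisons persist under small changes of the gradient and under scaling. Together with \eqref{eq:limit}, they prove the claim. We now fix $\delta$.

\smallskip
{\em Step 4: Exponential growth.} Suppose that \eqref{eq:cone} holds at level $n$. Then $|v(\Pi'U_n)|\le2\pi_n^+$. By \eqref{eq:gain}, applied on $E'$,
\[
|v(\Pi'U_{n+1})-Hv(\Pi'U_n)|\le\eta(L+3)\pi_n^+=\tfrac12\beta\pi_n^+.
\]
The spectral gap of $H$ on $E'$ gives
\[
\pi_{n+1}^+\ge(\lambda+\tfrac12\beta)\pi_n^+\ge\pi_{n+1}^-.
\]
By \eqref{eq:energy}, $\cE'_{n+1}\le4\ell^{-1/2}\pi_{n+1}^++\eta(L+1)\pi_n^+\le L\pi_{n+1}^+$. Thus \eqref{eq:cone} holds for all $n$, and $\pi_n^+\ge2^n\pi_0^+$. Since $\pi_n^+\le|v(U_n)|\le C\cE_n$, there is $c_0>0$ with
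\begin{equation}
\label{eq:growth}
\cE_n\ge c_02^n\qquad\text{for all }n.
\end{equation}

\smallskip
{\em Step 5: The even part stays bounded.} Let $\tilde U$ be the solution after any even change of materials inside $Q_n$, where $n\ge2$. We allow $\tilde U=U$. Its even part $\tilde U^e$ solves the same system on $Q_0$, with the even part of the source.

Let $d_j$ be the energy seminorm on $Q$ of $\tilde U^e(\delta s^j\cdot)$, taken with the correspondingly rescaled field. All these functions have zero voltage. Hence \eqref{eq:energy} gives
\[
d_{j+1}\le\eta d_j+Cs^{2j}\qquad\text{for }j\le n-2.
\]
Also $d_n\le s^{(2-d)/2}d_{n-1}$, and $d_0\le C$ by the global energy estimate. Therefore $\sum_{j\le n}d_j\le C$. By the Poincar\'e inequality, the means of $\tilde U^e$ over $Q_j$ and $Q_{j+1}$ differ by at most $Cd_j$. We conclude that
\begin{equation}
\label{eq:even}
d_n\le C,\qquad|\avg_{Q_n}\tilde U|=|\avg_{Q_n}\tilde U^e|\le C,
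\end{equation}
where $C$ depends neither on $n$ nor on the change of materials.

\smallskip
{\em Step 6: Transfer to the mean.} By \eqref{eq:growth}, there are infinitely many $n$ with $\cE_{n+1}\ge\cE_n$. We consider only these. The functions $\hat U_n=(U_n-\avg_QU_n)/\cE_n$ are bounded in $H^1(Q;E)$, so a subsequence converges weakly to some $\hat U$. By \eqref{eq:energy}, applied on $E$,
\[
2\ell^{-1/2}\,|v(\hat U_n(s\,\cdot))|\ge1-\eta-o(1).
\]
Hence $\hat U$ is not constant. It is odd, by \eqref{eq:growth} and the first bound in \eqref{eq:even}.

The open sets on which $T_*$ is constant cover almost all of $Q$. On them $\Delta\hat U_n\to0$ uniformly, so $\hat U_n\to\hat U$ locally in $C^1$. Choose $x_*\ne0$ in one of these sets such that $\xi=\nabla\hat U(x_*)=\nabla\hat U(-x_*)$ has a nonzero column $\xi_j$. Since $\mathfrak A\one=E$ and the Galerkin matrices are symmetric, some product $W$ of them satisfies $\langle W\xi_j,\one\rangle\ne0$.

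We use Lemma \ref{lem:layer} to replace $\xi_j$ by $W\xi_j$. Fix an axis $j'\ne j$. First pass to the material $I$, with normal along the axis $j'$. Then, for each factor $S$ of $W$ from right to left, pass to $S$ with normal along the axis $j'$, and back to $I$ with normal along the axis $j$. Each such pair of steps multiplies the $j$-th column by $S$. Thus the final gradient $\xi'$ satisfies
\[
g:=\bigl(\langle\xi'_1,\one\rangle,\dots,\langle\xi'_d,\one\rangle\bigr)\ne0.
\]

Let $\cB$ consist of two small cubes centered at $\pm x_*$, with edges parallel to the axes. We can make $[\![\nabla\hat U_n-\xi]\!]_\cB$ as small as we wish for all large $n$ in the subsequence. Insert the layers just described in $\delta s^n\cB$. By Remark \ref{rem:iterate}, the same rescaled pattern can be used for all these $n$, and this pattern is even.

Let $m_n$ be the new SG mean, and put $\hat m_n(x)=m_n(\delta s^nx)/(\delta\cE_n)$. For any prescribed $\eta'>0$, we can arrange that $[\![\nabla\hat m_n-g]\!]\le\eta'|g|$ on one of the final cubes, whose side $r$ does not depend on $n$. By the Poincar\'e inequality, $\hat m_n$ differs on this cube from an affine function with gradient $g$ by at most $C(d)\eta'r|g|$ in mean. Every such affine function has mean absolute value at least $c(d)r|g|$ there. Taking $\eta'$ small and using \eqref{eq:growth}, we obtain
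\[
\avg_{Q_n}|m_n|\ge c_12^n,
\]
with $c_1>0$ independent of $n$.

On the other hand, $|\avg_{Q_n}m_n|\le C$ by \eqref{eq:even}. Hence $\avg_{Q_n}m_n^\pm\ge\frac14c_12^n$ for large $n$. By Jensen's inequality,
\[
\int_{B_0}(m_n^\pm)^q\,dx\ge(c_1/4)^q\,\delta^d\,(2^qs^d)^n\longrightarrow\infty.
\]
This is what Step 1 required. \qed
\end{pf}

\subsection{Affine and non-affine coefficients}
\label{subsec:examples}

We first characterize the Galerkin spaces that preserve the scalar theory.

\begin{cor}
\label{cor:dichotomy}
Let $d\ge3$, assume {\rm(A1)} and {\rm(A2)}, and let $\cP\ni\one$ be finite-dimensional. The following are equivalent.
\begin{itemize}
\item[(a)] The matrices $T_\phi$, $\phi\in\Phi$, commute on $E$.
\item[(b)] $U$ is H\"older continuous for every $K$ and every $a\in\cA_K$.
\item[(c)] The SG mean is bounded for every $K$ and every $a\in\cA_K$.
\item[(d)] The SG mean is nonnegative for every $K$ and every $a\in\cA_K$.
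\end{itemize}
Let $\cP=\cP_\Lambda$ with $\Lambda$ lower. In Example \ref{ex:affine}, these conditions hold if and only if $\Lambda$ is a tensor product set. In Examples \ref{ex:quadratic} and \ref{ex:exp}, they hold if and only if $\Lambda=\{0\}$.
\end{cor}

\begin{pf}
By Proposition \ref{prop:commute}, (a) implies the other conditions. If (a) fails, then $\mathrm{NC}(1,c)$ holds for some $c$, and Theorem \ref{thm:main} shows that they all fail. The last statements follow from Lemma \ref{lem:when}. \qed
\end{pf}

In this corollary, the coefficient that causes the failure may depend on $\cP$. This alone would not exclude convergence as the degree grows. The next result does exclude it.

\begin{thm}
\label{thm:all_orders}
Let $d\ge3$ and $0<\tau<1$, let $\varrho$ be uniform, and assume {\rm(A1)}. There are $K_0,q<\infty$, depending only on $d$ and $\tau$, such that the following holds for every $K\ge K_0$.
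\begin{itemize}
\item[(a)] In Example \ref{ex:affine} with $N\ge2$, a generic $a\in\cA_K$ satisfies \eqref{eq:blowup} simultaneously for all total degree spaces $\cP_{\Lambda_p}$, $p\ge1$.
\item[(b)] In Examples \ref{ex:quadratic} and \ref{ex:exp} with $N\ge1$, a generic $a\in\cA_K$ satisfies \eqref{eq:blowup} simultaneously for all spaces $\cP_\Lambda$ with $\Lambda\ne\{0\}$ lower.
\end{itemize}
\end{thm}

\begin{pf}
In the Appendix we show that all these spaces satisfy $\mathrm{NC}(F,c)$, with $(F,c)$ in a finite list that depends only on $\tau$. We take the largest of the corresponding values of $K_0$ and $q$ in Theorem \ref{thm:main}. There are countably many spaces, so the intersection of the generic sets is again generic. \qed
\end{pf}

\begin{cor}
\label{cor:consequences}
Let $a$ be a coefficient with the property in Theorem \ref{thm:all_orders}, and let $\cP$ be any of the spaces considered there.
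\begin{itemize}
\item[(a)] For almost every $y$, the realization $u_\cP(\cdot,y)$ is not in $L^q(B)$ for any ball $B\subset D$.
\item[(b)] Let $V_h\subset H^1_0(D)$ be finite element spaces that approximate every element of $H_0^1(D)$ as $h\to0$. Let $m_h$ be the mean of the Galerkin solution in $V_h\otimes\cP$. Then $\sup_Bm_h\to+\infty$ and $\inf_Bm_h\to-\infty$ for every ball $B\subset D$.
\item[(c)] In the affine case, for any $p_0$ and $R$ there is a coefficient in the same class $\cA_K$, smooth in $x$, such that $\sup m>R$ and $\inf m<-R$ for all total degrees $1\le p\le p_0$.
\end{itemize}
\end{cor}

\begin{pf}
For a fixed ball, the $b\in\cP$ with $\langle U,b\rangle\in L^q(B)$ form a subspace that does not contain $\one$. Choose a nonzero polynomial $g\in\cP$ orthogonal to it. If $u_\cP(\cdot,y)\in L^q(B)$, the representer of evaluation at $y$ lies in this subspace, so $g(y)=0$. Taking countably many balls proves (a).

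By C\'ea's lemma, $m_h\to m$ in $H^1_0(D)$. A one-sided bound along a subsequence would pass to $m$, which proves (b).

In Example \ref{ex:affine} the set of admissible values $k\phi$ is convex. Extend $a$ by $1$ outside $D$ and mollify in $x$. The resulting coefficients converge to $a$ in $\cA_K$, so their SG means converge in $H^1_0(D)$. Then (c) follows as (b) did. \qed
\end{pf}

\section{Comparison with stochastic collocation}
\label{sec:SC}

We now show that the blow-up is caused by the Galerkin coupling and not by polynomial approximation in $y$. We also show that it is absent in two dimensions, and for small fluctuations at a fixed contrast. The arguments are standard.

Let $\mathcal I_pg=\sum_kg(y_k)L_k$ be collocation operators with nodes in $\Gamma$. We assume that $\mathcal I_p$ reproduces $\cP_{\Lambda_p}$, and that $\max_\Gamma\sum_k|L_k|$ grows at most polynomially in $p$. Sparse interpolation operators with these properties are given in \cite{CCS}.

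\begin{prop}
\label{prop:SC}
Consider any of Examples \ref{ex:affine}--\ref{ex:exp}, with $N$, $K$ and $\tau$ fixed. There are $C,r>0$ such that, for every $a\in\cA_K$ and $p\ge1$,
\begin{equation}
\label{eq:SC}
\sup_{x\in D,\ y\in\Gamma}|u-\mathcal I_pu|\le Ce^{-rp}.
\end{equation}
If $d=2$, or if $\tau\le\tau_0$ for a certain $\tau_0=\tau_0(d,K)>0$, then the total degree SG means also converge exponentially to $\mathbb E[u]$, uniformly on compact subsets of $D$.
\end{prop}

\begin{pf}
The functions in $\Phi$ have real parts uniformly bounded below by a positive constant on a small Bernstein polyellipse. Hence $u$ extends to a bounded holomorphic map from this polyellipse into $H^1_0(D)$; see \cite{TWZ}. Truncating its Chebyshev series gives an element of $H^1_0(D)\otimes\cP_{\Lambda_p}$ whose error in $C(\Gamma;H^1_0(D))$ is exponentially small. It follows that $u-\mathcal I_pu$ is exponentially small in the same norm.

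By Theorem \ref{thm:DGN}, the $C^\alpha(\overline D)$ norm of $(u-\mathcal I_pu)(\cdot,y)$ grows at most polynomially in $p$, uniformly in $y$. Now \eqref{eq:SC} follows from the interpolation inequality
\begin{equation}
\label{eq:interp}
\|g\|_{L^\infty}\le C\|g\|_{L^2}^{\vartheta}\|g\|_{C^\alpha}^{1-\vartheta},\qquad\vartheta=\frac{2\alpha}{2\alpha+d}.
\end{equation}

By C\'ea's lemma, the SG means converge exponentially in $H^1_0(D)$. In view of \eqref{eq:interp}, it remains to bound them locally in a H\"older norm, uniformly in $p$. For concentric interior balls put $\omega(R)=\int_{B_R}|\nabla U|^2$. All constants below are independent of $\dim\cP$.

If $d=2$, the Caccioppoli and Poincar\'e inequalities give $\omega(R)\le C(\omega(2R)-\omega(R))+CR^4$. Adding $C\omega(R)$ to both sides and iterating, as in \cite{Widman}, yields $\omega(R)\le CR^{2\alpha'}$ for some $\alpha'>0$.

For small $\tau$ we use a perturbation argument; compare \cite{Auscher}. On $B_R$, compare $U$ with the function that has the same boundary values and whose components solve the homogeneous scalar equation with coefficient $a(x,0)$. We have $\|T(x)-a(x,0)I\|\le CK\tau$. The interior De Giorgi--Nash estimate, summed over the components, gives for $\tau\le\frac12$ and $0<t\le1$
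\[
\omega(tR)\le C\bigl(t^{d-2+2\alpha}+\tau^2\bigr)\omega(R)+C\|f\|_\infty^2R^{d+2},
\]
where $C$ and $\alpha$ depend only on $d$ and $K$. Choosing first $t$ and then $\tau_0$ small and iterating, we get $\omega(R)\le CR^{d-2+\alpha}$.

In both cases $|\nabla m|\le|\nabla U|$, and Morrey's lemma \cite[Theorem 7.19]{GT} gives the H\"older bound. \qed
\end{pf}

\begin{rem}[\rm Scope of the comparison]
Our results are consistent with the energy norm estimates of \cite{DWZ}. By C\'ea's lemma, the set where the error in the SG mean exceeds a fixed threshold has measure exponentially small in $p$. On a fixed mesh, the SG approximations also converge pointwise to the finite element solution as $p\to\infty$. What fails is any bound on the maximum norm that is uniform in the mesh at a fixed degree. For smooth coefficients, what fails is any such bound in terms of the ellipticity constants alone.
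\end{rem}

\section{Conclusions}
\label{sec:conc}

We have shown that, in three or more space dimensions, the SG projection preserves positivity and boundedness for all measurable coefficients of a given parametric form exactly when the Galerkin system decouples. For affine coefficients and lower index sets, this leaves only the tensor product spaces.

For uniformly distributed parameters and a sufficiently large contrast, a generic coefficient makes the approximations of all positive total degrees unbounded at once. This needs two parameters in the affine case, and one in the quadratic and log-affine cases. Collocation with polynomially bounded Lebesgue constants converges exponentially in the maximum norm for the same coefficients. Thus, for pointwise quantities in rough media, the choice between the two methods involves more than cost.

Our proof gives no useful value of $K_0$. For each $K$, sufficiently small fluctuations are harmless in the interior of $D$, while for each $\tau$ a sufficiently large $K$ causes blow-up. Locating the boundary between these regimes, and deciding whether it lies at contrasts that occur in applications, remains open.

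\section{Appendix}

We verify the conditions $\mathrm{NC}(F,c)$ used in Theorem \ref{thm:all_orders}. The orthonormal Legendre polynomials satisfy $y\psi_k=\alpha_{k+1}\psi_{k+1}+\alpha_k\psi_{k-1}$, with $\alpha_k^2=k^2/(4k^2-1)$. Thus $\alpha_0=0$, and for $k\ge1$ the numbers $\alpha_k^2$ decrease from $\frac13$ to $\frac14$. By Lemma \ref{lem:when}, $E=\cP$ in all cases.

\smallskip
{\em The affine case.} Take $\phi_i=1+\tau y_i$ for $i=1,2$, and let $E'$ consist of the polynomials in $y_1,y_2$ of total degree at most $p$. For $p=1,2$ we use $F=1$ and Lemma \ref{lem:when}. Now let $p\ge3$, and put
\[
J=[G_1,G_2]=\tau^{-2}[T_1,T_2],\qquad F=J\,[G_1G_2,J]\,J.
\]
Since $G_i=(T_i-I)/\tau$, this is a polynomial in $T_1,T_2$ that does not depend on $p$.

The operator $J$ vanishes on polynomials of degree less than $p$. Being skew-symmetric, it has its range in the span of the functions $f_i=\psi_i(y_1)\psi_{p-i}(y_2)$, $0\le i\le p$. The compression of $G_1G_2$ to this span is the weighted shift
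\[
Sf_i=s_if_{i+1},\qquad s_i=\alpha_{i+1}\alpha_{p-i},\qquad s_{-1}=s_p=0.
\]
Hence $J=S-S^{\mathsf T}$, and
\[
F=J[S,J]J=JMJ,\qquad M=S^{\mathsf T}S-SS^{\mathsf T}=\mathrm{diag}(s_i^2-s_{i-1}^2)_{i=0}^p.
\]
The sequence $(\alpha_k^2)_{k\ge0}$ is bounded by $\frac13$ and has total variation less than $\frac12$. Therefore $\|M\|_{\HS}\le\sum_i|s_i^2-s_{i-1}^2|\le\frac13$. Also $\|J\|\le\frac23$, so $\|F\|_{\HS}\le1$.

Next, $Jf_1=s_1f_2-s_0f_0$. For $p\ge3$ we have $s_0^2\ge\frac1{12}$, $s_1^2\le\frac{16}{225}$ and $s_2^2\ge\frac1{16}$. Consequently
\[
-\langle Ff_1,f_1\rangle=s_0^4+s_1^2(s_2^2-s_1^2)\ge\frac1{144}-\frac{16}{225}\Bigl(\frac{16}{225}-\frac1{16}\Bigr)\ge\frac1{200}.
\]
Since $F$ is symmetric, $\|F\|^2=\|JMJF\|\le\|JF\|$. Thus \eqref{eq:NC} holds with $c=\tau^2/200^2$.

\smallskip
{\em The quadratic case.} Let $E'$ be the space of polynomials in $y_i$ of degree at most $p$ that was used in \eqref{eq:rank2}. Take $\phi_1=1+\tau y_i$, $\phi_2=1+\tau y_i^2$ and $F=[T_1,T_2]$. By \eqref{eq:rank2}, $F$ has rank two and $\tau^2/8\le\|F\|\le1$. Since $F$ is skew-symmetric, $\|[T_1,T_2]F\|=\|F\|^2$. Thus \eqref{eq:NC} holds with $c=\tau^4/64$.

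\smallskip
{\em The log-affine case.} We use the same $E'$ and again $F=[T_1,T_2]$, now with $\phi_1=e^{by_i}$ and $\phi_2=e^{-by_i}$, where $0<b\le\tau$. Since $\|T_\phi\|\le\|\phi\|_{C(\Gamma)}$, Taylor expansion gives, uniformly in $p$,
\[
F=2\,[T_{\sinh(by_i)},T_{\cosh(by_i)}]=b^3[G_i,T_{y_i^2}]+O(b^5).
\]
By \eqref{eq:rank2}, we can fix $b$, depending only on $\tau$, so that $\|F\|\ge b^3/16$.

Let $P'$ be the projection onto $E'$ in the univariate $L^2$ space. The operator $(I-P')y_i^kP'$ has rank at most $k$ and norm at most $1$. Hence $\|(I-P')\phi_jP'\|_{\HS}\le\sum_{k\ge1}\sqrt k/k!\le e$ for $j=1,2$. The identity
\[
F=P'\phi_2(I-P')\phi_1P'-P'\phi_1(I-P')\phi_2P'
\]
then gives $\|F\|_{\HS}\le2e^2$. Thus \eqref{eq:NC} holds with $c=b^6/256$. \qed

\end{document}
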